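# On the optimum parameters of the MAOR method beyond the definite case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Song (1997) found the optimum modified AOR (MAOR) method for a two-cyclic system whose Jacobi eigenvalues $\mu$ are real with $|\mu|<1$. We admit complex factors and solve the problem for nonsingular two-cyclic systems under the sole spectral hypothesis that all $\mu^2$ are real. If they lie on both sides of $1$, then neither real factors nor the MSOR method can give convergence, but the complex MAOR method does. Its optimum depends on four eigenvalues and is determined by three explicit algebraic equations. We solve these in closed form when the four values of $\mu^2$ are symmetric about $1$, and give asymptotically sharp bounds in general. For an arbitrary complex spectrum we decide when convergent factors exist, and approximate the optimum over real factors to any accuracy by convex problems in two variables. Spectral radii are meant in Young's virtual sense, which is the usual sense when the diagonal blocks have equal order.

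*Keywords:* Two-cyclic matrices; MAOR method; Indefinite systems; Complex relaxation; Optimum parameter

*AMS classification:* 65F10

## 1. Introduction

We are concerned with a nonsingular linear system
$$Ax=f,\qquad A=\begin{pmatrix}D_1&-H\\-K&D_2\end{pmatrix}, \tag{1.1}$$
over $\mathbb C$, in which $D_1$ and $D_2$ are nonsingular blocks of orders $N_1$ and $N_2$. Let $J$ be the associated block Jacobi matrix, and put
$$\Sigma=\{1-\mu^2:\ \mu\text{ is an eigenvalue of }J\}.$$
Then $0\notin\Sigma$. We leave aside the trivial case in which $\Sigma$ is one point.

The MSOR method [11, Ch. 8] relaxes the two blocks with different factors. Its optimum was found in [10] for real spectra, and studied in [4, 2] for complex spectra. The SOR method with a complex factor is treated in [7, 5].

Hadjidimos, Psimarni and Yeyios [3] introduced the three-parameter MAOR method and left its optimization open. Song [9, Theorem 4.2] settled the case $\Sigma\subset(0,1]$ for real factors. With $a=\min\Sigma<b=\max\Sigma$, the optimum spectral radius is
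$$\beta=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}, \tag{1.2}$$
and it is attained only by MSOR methods.

The characteristic polynomials of the MAOR method also belong to two-step gradient methods. The closest result we know in that setting is the optimum of the optimistic gradient method for imaginary spectra, due to Zhang and Yu [12]; see Remark 4.3. Complex momentum was used for such spectra in [8].

Here Song's theorem is extended to every real $\Sigma$, with complex factors allowed. The new case is that in which $\Sigma$ has points of both signs, and there the third parameter is indispensable. The main result, Theorem 4.3, determines the optimum through three algebraic equations. When the extreme points of the two parts of $\Sigma$ are $\pm a,\pm b$, the optimum spectral radius is
$$\left(\frac{1+\beta^2}{2}\right)^{1/2}\left(\frac{1+\beta^{2/3}}{1+\beta^{4/3}}\right)^{3/2}.$$
For nonreal $\Sigma$ we obtain no closed formula. We do obtain a criterion for the existence of convergent factors (Theorem 3.1), and a procedure with an error bound for the optimum over real factors (Theorem 4.1).

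The following terminology will be used.

**Definition 1.1.** A real set $\Sigma$ is called

(a) *definite* if all its points have the same sign;

(b) *indefinite* otherwise. In this case $[a,b]$ and $[-d,-c]$ denote the convex hulls of its positive and negative parts, and $\Sigma_0=\{a,b,-c,-d\}$.

If $A$ is Hermitian and $D_1,D_2$ are positive definite, then $\Sigma$ is real. Song's hypothesis then says exactly that $A$ is positive definite.

## 2. MAOR method

Write $J=J_L+J_U$, where $J_L$ contains the lower block $D_2^{-1}K$ and $J_U$ the upper block $D_1^{-1}H$. For factors $\omega_1,\omega_2\ne0$ and $\gamma$, the MAOR iteration matrix is
$$\mathscr L=(I-\gamma J_L)^{-1}[I-\Omega+(\omega_2-\gamma)J_L+\omega_1J_U],\qquad \Omega=\operatorname{diag}(\omega_1I,\omega_2I).$$
The MSOR method is the case $\gamma=\omega_2$. We use the parameters
$$q=\omega_1\omega_2,\qquad s_1=\gamma\omega_1,\qquad s_0=\omega_1+\omega_2-s_1,$$
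and set
$$S(t)=s_0+s_1t,\qquad \chi_t(u)=u^2-S(t)u+qt .$$
Every triple $(q,s_0,s_1)$ with $q\neq0$ occurs: $\omega_1,\omega_2$ are the zeros of $\chi_1$, and $\gamma=s_1/\omega_1$. The factors are real if and only if the triple is real and $S(1)^2\ge4q$. The MSOR method corresponds to $s_1=q$.

Let $\pm\mu_1,\dots,\pm\mu_l$ be the nonzero eigenvalues of $J$, and let $u=1-\lambda$. A Schur complement gives the eigenvalue relation of [3] in the form
$$\det(\lambda I-\mathscr L)=(\omega_1-u)^{N_1-l}(\omega_2-u)^{N_2-l}\prod_{j=1}^l\chi_{1-\mu_j^2}(u).$$
Accordingly we study
$$\varrho=\max\{|1-u|:\ \chi_t(u)=0\text{ for some }t\in\Sigma\}.$$
This is the spectral radius of $\mathscr L$, except possibly when $l=\min\{N_1,N_2\}<\max\{N_1,N_2\}$. In that case it is an upper bound which counts both $1-\omega_1$ and $1-\omega_2$, as does the virtual spectral radius of [11]. It is also the quantity minimized in [9]. Throughout, *convergent* means $\varrho<1$.

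Let $\rho_{\mathbb R}$ and $\rho_{\mathbb C}$ be the infima of $\varrho$ over real and complex factors. Both are at most $1$, as we see by letting the factors tend to zero. The triples with $\varrho\le1$ form a compact set, and $\varrho\ge1$ if $q=0$. So $\rho_{\mathbb C}$ is attained whenever it is less than $1$. It is positive, since $\varrho=0$ would force $qt=1$ on $\Sigma$. Replacing $\Sigma$ by $\Sigma/\ell$ and $(q,s_1)$ by $(\ell q,\ell s_1)$ preserves $\varrho$; we call this *rescaling*.

For $0<r<1$ we always write $\varepsilon=1-r^2$, and define
$$y_1=1,\qquad y_2=\frac{qt}{\varepsilon},\qquad w=w_0+w_1t=\frac{S(t)-qt-\varepsilon}{2r^2}, \tag{2.1}$$
$$h_j=\operatorname{Re}[(y_j-w)\bar w]\quad(j=1,2),\qquad h_3=\operatorname{Im}[(y_1-w)(\bar y_2-\bar w)],$$
$$F=4h_1h_2-\varepsilon[(h_1+h_2)^2+h_3^2]=r^2(h_1+h_2)^2-(h_2-h_1)^2-\varepsilon h_3^2 .$$
Multiplying $y_1,y_2,w$ by one nonzero complex number multiplies all the $h_j$ by one positive number.

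**Lemma 2.1.** *Both zeros of $\chi_t$ satisfy $|1-u|<r$ if and only if $h_1>0$ and $F>0$ at $t$. In that case $h_2>0$. The inequality $h_1>0$ alone says that the product of the two numbers $1-u$ has modulus less than $r^2$.*

**Proof.** We have $\chi_t(1-\lambda)=\lambda^2-\tau\lambda+r^2(1-2w)$, where $\tau=1+r^2-\varepsilon y_2-2r^2w$. Also $1-|1-2w|^2=4h_1$, which gives the last assertion.

By the Schur–Cohn test [6, Section 6.8], the zeros of $z^2-Bz+C$ lie in the open unit disc if and only if $|B-\bar BC|<1-|C|^2$. For $z=\lambda/r$ this becomes $|\tau-\bar\tau(1-2w)|<4rh_1$. Now
$$\tfrac12[\tau-\bar\tau(1-2w)]=(1+r^2)h_1-\varepsilon h_2+i\varepsilon h_3,$$
and $4r^2h_1^2$ minus the squared modulus of this number equals $\varepsilon F$. Finally, $F>0$ implies $h_1h_2>0$. ∎

## 3. Convergence

### 3.1. Arbitrary spectra

**Theorem 3.1.** *Convergent complex factors exist if and only if there are $\eta$ with $|\eta|=1$ and an affine function $w(t)$ such that*
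$$\operatorname{Re}w(t)>0,\qquad \operatorname{Re}\frac{w(t)}{\eta t}>0\qquad(t\in\Sigma). \tag{3.1}$$
*Convergent real factors exist if and only if this holds with $\eta=\pm1$ and with real coefficients in $w$.*

**Proof.** If $\varrho<1$, the zeros $u,u'$ of $\chi_t$ have positive real parts. So do $S(t)=u+u'$ and $S(t)/(qt)=1/u+1/u'$. Hence $w=S$ and $\eta=q/|q|$ satisfy (3.1).

Conversely, assume (3.1). After a small perturbation we have $w(1)\ne0$. Put $y_2=\eta t$, and multiply $w$ by a positive number so small that $h_1,h_2>0$ on $\Sigma$. Then $F>0$ on $\Sigma$ for small $\varepsilon$. By Lemma 2.1,
$$q=\varepsilon\eta,\qquad S=2r^2w+\varepsilon(1+\eta t)$$
give $\varrho<r$. In the real case, $S(1)^2\geq4q$ holds for small $\varepsilon$. ∎

**Remark 3.1.** The choice $\eta=1$, $w=1+t$ shows that convergent real factors exist whenever $\operatorname{Re}\mu^2\le1$ for all $\mu$.

### 3.2. Indefinite spectra

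For real $t$, the $h_j$ are real polynomials of degree at most two. The coefficient of $t^2$ in $h_1$ is $-|w_1|^2$, and $h_2(0)=-|w_0|^2$.

**Lemma 3.1.** *Let $\Sigma$ be indefinite, and suppose that the zeros of $\chi_t$ satisfy $|1-u|<r<1$ for $t\in\Sigma_0$. Then they do so for all $t\in[-d,-c]\cup[a,b]$. Moreover, $q\notin\mathbb R$, $w_0w_1\ne0$, $h_1(0)>0$, and $h_2$ is strictly convex.*

**Proof.** A product of two numbers with positive real parts is not a negative real number. As $t$ takes both signs, $q\notin\mathbb R$.

The concave function $h_1$ is positive at $-d$ and $b$, hence between them. Thus $w_0\ne0$ and $h_2(0)<0$. Since $h_2$ is positive at $a$ and $-c$, its leading coefficient $\operatorname{Re}[(q/\varepsilon-w_1)\bar w_1]$ is positive. In particular $w_1\neq0$.

It follows that $F$ is a quartic which is negative at $0$ and near $\pm\infty$, and positive on $\Sigma_0$. It has a zero in each of $(-\infty,-d)$, $(-c,0)$, $(0,a)$, $(b,\infty)$, and so no others. Lemma 2.1 completes the proof. ∎

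**Theorem 3.2.** *Let $\Sigma$ be indefinite. Then $\rho_{\mathbb C}<\rho_{\mathbb R}=1$, and $\rho_{\mathbb C}$ depends only on $a,b,c,d$. No MSOR method converges, even with complex factors.*

**Proof.** Condition (3.1) holds with $\eta=i$, $w=1+it$. The rest follows from Lemma 3.1, since the MSOR method has $w_1=0$. ∎

## 4. Optimum choice of parameter factors

We begin with arbitrary spectra. For real $q\ne0$, let $\Delta(q)$ be the supremum of $\max\{0,1-\varrho\}$ over real factors with $\omega_1\omega_2=q$.

**Theorem 4.1.** *Let $\Sigma$ be arbitrary.*

(a) *For fixed $q$ and $0<r<1$, the set of $(s_0,s_1)\in\mathbb C^2$ with $\varrho<r$ is convex.*

(b) *Let $0<\theta<1$, $M=\max_\Sigma|t|$, $q_j=4\theta^{2j}/M$, and $\Delta_n=\max\{\Delta(\pm q_j):1\le j\le n\}$. Then*
$$\Delta_n\le1-\rho_{\mathbb R}\le\max\{\Delta_n/\theta,\ 2\theta^n\}.$$

**Proof.** (a) The condition of Lemma 2.1 can be written as
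$$h_1,h_2>0,\qquad \sqrt{(h_1-h_2)^2+h_3^2}<2r\varepsilon^{-1/2}\sqrt{h_1h_2}.$$
For fixed $q,r,t$, the functions $h_1,h_2$ are concave in $(s_0,s_1)$, while $h_1-h_2$ and $h_3$ are affine. So the left side is convex and the right side is concave.

(b) Only the upper bound needs proof. Take real factors with $\varrho<1$. Since $qt$ is the product of the zeros of $\chi_t$, we have $(1-\varrho)^2\le|q|M<4$. If $|q|<q_n$, then $1-\varrho<2\theta^n$.

Otherwise $q_j\le|q|<q_{j-1}$ for some $j\le n$. Multiply $\omega_1$ and $\omega_2$ by $\vartheta=(q_j/|q|)^{1/2}\in(\theta,1]$. Each zero $u$ is multiplied by $\vartheta$, and $|1-\vartheta u|\le1-\vartheta(1-\varrho)$. Hence $\Delta_n\ge\theta(1-\varrho)$. ∎

**Remark 4.1.** The constraint $S(1)^2\ge4q$ describes the real $(s_0,s_1)$-plane or two half-planes. Thus $\Delta(q)$ is found by bisection in $r$, with at most two planar convex feasibility problems at each step.

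For definite spectra, complex factors do not improve on (1.2). The lower bound below uses the device of evaluating the characteristic polynomial at $\lambda=1$, as in [1].

**Theorem 4.2.** *Let $\Sigma$ be definite, with $a=\min_\Sigma|t|$ and $b=\max_\Sigma|t|$. Then $\rho_{\mathbb C}=\beta$. It is attained only by the MSOR parameters*
$$q=\pm4(\sqrt a+\sqrt b)^{-2},\qquad S(t)=1-\beta^2+qt,$$
*where the sign is that of $\Sigma$.*

**Proof.** If $\varrho<1$, then $(1-\varrho)^2\le|q|a$ and $|q|b\le(1+\varrho)^2$, so $\varrho\ge\beta$. Equality forces a double zero $1-\beta$ at $|t|=a$ and a double zero $1+\beta$ at $|t|=b$. This determines the stated parameters. For them,
$$\chi_t(1-\lambda)=\lambda^2-(1+\beta^2-qt)\lambda+\beta^2,$$
and the middle coefficient lies in $[-2\beta,2\beta]$. So all roots have modulus $\beta$. ∎

Now let $\Sigma$ be indefinite. Put $\ell=(abcd)^{1/4}$, and let $e_1,e_2,e_3$ be the elementary symmetric functions of $a/\ell,\ b/\ell,\ -c/\ell,\ -d/\ell$. For unknowns $0<r<1$, $v\ge0$, $0<\varphi<\pi$, and with $T=(1-v)(1+2v)^2$, consider
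$$\begin{aligned}
\varepsilon(e_1+e_3)&=4(2-T\sin^2\varphi)\cos\varphi,\\
\varepsilon^2(e_1-e_3)^2&=16[(1+2v)^3r^2-T^2\sin^2\varphi]\sin^4\varphi,\\
\varepsilon(e_2+2)&=8-4(1+T-8v^3r^2/\varepsilon)\sin^2\varphi .
\end{aligned}\tag{4.1}$$
To a solution we attach the number
$$\zeta=\frac{\varepsilon(e_1-e_3)}{4(1+2v)^2\sin^2\varphi}-i(1-v)\sin\varphi$$
and the parameters
$$s_1=\frac{\varepsilon}{\ell(e^{i\varphi}+\zeta)},\qquad s_0=\ell e^{i\varphi}s_1,\qquad q=(1-\zeta e^{i\varphi})s_1. \tag{4.2}$$
The second equation gives $|\zeta|^2=r^2/(1+2v)<1$, so these are well defined and $q\neq0$. We call the solution *admissible* if, for these parameters, the zeros of $\chi_t$ satisfy $|1-u|\le r$ for $t\in\Sigma_0$.

**Theorem 4.3.** *Let $\Sigma$ be indefinite.*

(a) *The system (4.1) has an admissible solution. The least $r$ among such solutions is $\rho_{\mathbb C}$, and the corresponding parameters (4.2) are optimum.*

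(b) *If $a<b$ and $c<d$, then every optimum triple $(q,s_0,s_1)$ arises in this way, up to complex conjugation. For each $t\in\Sigma_0$, exactly one zero of $\chi_t$ then satisfies $|1-u|=\rho_{\mathbb C}$.*

**Proof.** By Lemma 3.1, applied with radii slightly larger than $r$, an admissible solution gives $\varrho\le r$. It remains to obtain a solution with $r=\rho_{\mathbb C}$ from an optimum triple, and to prove the last assertion.

*Case I: $a<b$ and $c<d$.* Fix an optimum triple, put $r=\rho_{\mathbb C}\in(0,1)$, and let $\Gamma$ be the circle $|1-u|=r$.

*Step 1: for $t\in\Sigma_0$, at most one zero of $\chi_t$, counted with multiplicity, lies on $\Gamma$.* Letting the radius in Lemma 2.1 decrease to $r$, we get $h_1,h_2,F\ge0$ on $\Sigma_0$. Hence, if $h_1$ or $h_2$ vanishes at a point of $\Sigma_0$, all three $h_j$ vanish there.

Suppose $h_1\equiv0$. Then $w_1=0$. Also $h_2$ and $h_3$ have four zeros and so vanish identically. This gives $w_0=0$ and $0\equiv h_3=-t\operatorname{Im}q/\varepsilon$, contrary to Lemma 3.1.

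By concavity, $h_1$ is therefore positive on $(-d,b)$. Thus $h_2(0)<0$, while $h_2>0$ at $a$ and $-c$. So $h_2$ is convex and positive at $b$ and $-d$, and then $h_1$ is positive there too. The claim follows from the last part of Lemma 2.1. We also record that $w_0\neq0$ and $F(0)<0$.

*Step 2: the first-order condition.* Write $\chi_t=P-tQ$, where
$$P=u^2-s_0u,\qquad Q=s_1u-q,\qquad W=P'Q-PQ'=s_1u^2-2qu+s_0q .$$
A common zero of $P$ and $Q$ would be $s_0\ne0$. The other zero of $\chi_t$ would then be $qt/s_0$, which cannot have positive real part for both signs of $t$. So $P$ and $Q$ are coprime.

Let $u_j=1-\lambda_j$ be the zeros on $\Gamma$ that belong to points of $\Sigma_0$. By coprimality they are distinct, and by Step 1 we have $W(u_j)\ne0$. Under a variation of the parameters,
$$\dot u_j=\frac{u_j\,\Pi(u_j)}{W(u_j)},\qquad \Pi=\dot s_0Q+(\dot s_1u-\dot q)(u-s_0).$$
Since $Q(s_0)\ne0$, $\Pi$ can be any polynomial of degree at most two. By optimality and Lemma 3.1, no variation has $\operatorname{Re}(\dot u_j/\lambda_j)>0$ for all $j$. Interpolation would provide one if there were at most three $u_j$. Hence there are four, and $F=0$ on $\Sigma_0$.

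The possible vectors $(\dot u_j/\lambda_j)$ now fill the hyperplane
$$\sum_j m_j\frac{\dot u_j}{\lambda_j}=0,\qquad m_j=\frac{W(u_j)}{u_j}\cdot\frac{\lambda_j}{\prod_{k\ne j}(\lambda_j-\lambda_k)}\neq0 .$$
If two of the $m_j$ had a nonreal ratio, this hyperplane would contain a vector with all real parts equal to $1$. So all ratios are real. The second factors in the $m_j$ also have real ratios, as one sees from $\lambda_j=re^{i\theta_j}$ and
$$\lambda_j-\lambda_k=2ir\,e^{i(\theta_j+\theta_k)/2}\sin\tfrac12(\theta_j-\theta_k).$$
Consequently, for some $\nu\ne0$, the function $\operatorname{Im}(\nu W\bar u)$ vanishes at all four $u_j$. So does $\operatorname{Im}(P\bar Q)$, because $P/Q$ is real there.

On $\Gamma$, both functions are real trigonometric polynomials of degree at most two. The first is not identically zero. Otherwise $\nu W/u$, which is holomorphic on the closed disc bounded by $\Gamma$, would be constant, and then $S\equiv0$, whereas $\operatorname{Re}S>0$ on $\Sigma$. A nonzero trigonometric polynomial of degree at most two has at most four zeros. After multiplying $\nu$ by a real number, possibly zero, we therefore have
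$$\operatorname{Im}(P\bar Q-\nu W\bar u)=0\quad\text{on }\Gamma. \tag{4.3}$$

*Step 3: solution of (4.3).* Multiplying $P$ and $Q$ by $\alpha\ne0$ replaces $\nu$ by $\nu\bar\alpha/\alpha$. Choose $\arg\alpha$ so that this number, now called $\kappa$, is real and nonnegative. Write the new polynomials as $P=\alpha u^2-Bu$ and $Q=Gu-R$.

On $\Gamma$ we have $u|u|^2=u^2+|u|^2-\varepsilon u$. Thus (4.3) says that
$$\alpha(\bar G-\kappa G-\bar R)u^2+[\bar R(B+\kappa\bar B)-\varepsilon\alpha(\bar G-\kappa G)]u+[\alpha(\bar G-\kappa G)+2\kappa\alpha R-B\bar G]|u|^2$$
is real on $\Gamma$. The real and imaginary parts of $u$ and $u^2$, together with $|u|^2$, are linearly independent there. Since $R\ne0$, we get
$$R=G-\kappa\bar G,\qquad \varepsilon\alpha=B+\kappa\bar B,\qquad \operatorname{Im}[\alpha(\bar R+2\kappa R)-B\bar G]=0. \tag{4.4}$$
In particular $BG\ne0$. By the choice of $|\alpha|$ and a positive rescaling of $\Sigma$, we arrange that $|B|=|G|=1$. Put $B\bar G=e^{i\varphi}$ and $BG=e^{i\psi}$. The last equation of (4.4) becomes
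$$2\kappa^3\sin\psi=(3\kappa^2-r^2)\sin\varphi. \tag{4.5}$$
The first two give (4.2) with $\ell=1$ and $\zeta=\kappa e^{-i\psi}$. After multiplication by $2r^2\alpha$, the quantities (2.1) are
$$y_1=\frac{2r^2}{\varepsilon}(B+\kappa\bar B),\qquad y_2=\frac{2r^2}{\varepsilon}(G-\kappa\bar G)t,\qquad w=\kappa(\bar Gt-\bar B).$$
As $w_0\ne0$, we have $\kappa>0$. If $\sin\varphi=0$, then (4.5) would make $\zeta$, and hence $q$, real. After conjugating the parameters if necessary, we thus have $0<\varphi<\pi$.

*Step 4: the coefficients of $F$.* Put $C_\pm=\cos(\psi\pm\varphi)$ and $\sigma_\pm=\sin(\psi\pm\varphi)$. On removing the common factor $2r^2\kappa/\varepsilon$, we find
$$\begin{aligned}
h_1+h_2&=(C_--\kappa/r^2)t^2+2(\kappa/r^2)t\cos\varphi-(C_++\kappa/r^2),\\
h_2-h_1&=(C_--\kappa)t^2-2t\cos\psi+C_++\kappa,\\
h_3&=\sigma_-t^2+Zt+\sigma_+,
\end{aligned}$$
where $\varepsilon Z=2(\kappa+r^2/\kappa)\sin\varphi-2(1+r^2)\sin\psi$. Write $F=\sum F_jt^j$ and $E=1-\kappa^2/r^2$. The addition formulas give
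$$\begin{aligned}
F_0&=F_4=-\varepsilon E,\\
F_{2\pm1}&=4E\cos\varphi-4(r^2/\kappa)\sigma_\mp(\sin\varphi-\kappa\sin\psi),\\
F_2&=E(4\sin^2\varphi-6-2r^2)+4(1+r^2)\sin^2\psi-8\kappa\sin\varphi\sin\psi-\varepsilon Z^2 .
\end{aligned}$$
Since $F(0)<0$, we have $E>0$, so $r^2=\kappa^2(1+2v)$ with $v>0$. Using (4.5), we obtain
$$E=\frac{2v}{1+2v},\qquad \kappa\sin\psi=(1-v)\sin\varphi,\qquad \varepsilon\kappa Z=2[4v^2\kappa^2-\varepsilon(1-v)]\sin\varphi .$$
The zeros of $F$ are the four rescaled points of $\Sigma_0$. Their product is $F_0/F_4=1$, so the rescaling in Step 3 was division by $\ell$. Comparing coefficients gives
$$\begin{aligned}
\varepsilon e_1&=F_3/E=4\cos\varphi-2\kappa(1+2v)^2\sigma_-\sin\varphi,\\
\varepsilon e_3&=F_1/E=4\cos\varphi-2\kappa(1+2v)^2\sigma_+\sin\varphi,\\
\varepsilon e_2&=-F_2/E=6+2r^2-4(1+T-8v^3r^2/\varepsilon)\sin^2\varphi .
\end{aligned}$$
The last line is the third equation of (4.1), and the sum of the first two lines is the first equation. Their difference is
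$$\varepsilon(e_1-e_3)=4(1+2v)^2\kappa\cos\psi\,\sin^2\varphi .$$
This identifies $\kappa e^{-i\psi}$ with the stated $\zeta$, and its square is the second equation of (4.1). Case I is complete.

*Case II: $a=b$ or $c=d$.* Apply Case I to $\{a,b+\tau,-c,-d-\tau\}$, and let $\tau\downarrow0$. The optimum radii are at least $\rho_{\mathbb C}$ by Lemma 3.1. They tend to $\rho_{\mathbb C}$, by continuity of the zeros for a fixed optimum triple of $\Sigma$.

Along a subsequence, $\kappa,\varphi,\psi$ converge, with limit $\kappa\le\rho_{\mathbb C}<1$. The parameters (4.2) therefore converge to an optimum triple for $\Sigma$. The limit $\kappa=0$ would give $q=s_1$, which Theorem 3.2 excludes. So $v$ has a finite limit. The limit $\sin\varphi=0$ would make $q$ real, which is also excluded. Hence (4.1) and (4.2) hold in the limit. ∎

For symmetric end points the system can be solved by radicals.

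**Theorem 4.4.** *Let $\Sigma\subset[-b,-a]\cup[a,b]$ with $0<a\le b$. Let $\beta$ be given by (1.2), and put*
$$v=\frac{(1-\beta^{2/3})^2}{2(1+\beta^{4/3})},\qquad q=\frac{i\,v^2(3-2v)}{\sqrt{ab}},\qquad S(t)=v(3-2v)\Big(1+\frac{it}{\sqrt{ab}}\Big).$$
*Then*
$$\varrho^2\le\frac{1+\beta^2}{2}\left(\frac{1+\beta^{2/3}}{1+\beta^{4/3}}\right)^3. \tag{4.6}$$
*If $\pm a,\pm b\in\Sigma$, these parameters are optimum, and the right side of (4.6) equals $\rho_{\mathbb C}^2$.*

**Proof.** By Lemma 3.1 it suffices to treat $\Sigma=\{\pm a,\pm b\}$. Here $e_1=e_3=0$ and $e_2+2=-(b-a)^2/(ab)$. Let $(r,v,\varphi)$ be any solution of (4.1).

Since $2-T=(1+v)(1-2v)^2\ge0$, the first equation forces $\varphi=\pi/2$. The second gives $r^2=(1-v)^2(1+2v)$, that is, $\varepsilon=v^2(3-2v)$. The third becomes
$$\frac{(b-a)^2}{4ab}=\frac{(1-2v)^3}{v(3-2v)^2}.$$
If $a=b$, then $v=\frac12$. Otherwise $0<v<\frac12$, and $\xi=1/(1-2v)>1$ satisfies
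$$4\xi^3-3\xi=1+\frac{8ab}{(b-a)^2}=\tfrac12(\beta^2+\beta^{-2}).$$
Therefore $\xi=\frac12(\beta^{2/3}+\beta^{-2/3})$.

In both cases $v$ has the stated value, and $r^2$ is the right side of (4.6). The solution is unique, so it is the optimum one by Theorem 4.3. Finally $\zeta=-i(1-v)$, and (4.2) gives the conjugates of the stated parameters. ∎

Without symmetry, the size of the optimum is described by the following bounds.

**Theorem 4.5.** *Let $\Sigma$ be indefinite, and put*
$$k=\frac{bd}{ac},\qquad \delta=\frac{\max\{a,c\}}{\min\{b,d\}}.$$
*Then*
$$\frac{16}{27(1+2\delta)}\le k(1-\rho_{\mathbb C}^2)\le1 .$$
*If $\delta<1$, then also $k(1-\rho_{\mathbb C}^2)\le16/[27(1-\delta)]$. In particular,*
$$1-\rho_{\mathbb C}^2=\frac{16\,ac}{27\,bd}\,(1+O(\delta))\qquad\text{as }\delta\to0 .$$

**Proof.** Suppose that $\varrho<r<1$. By Lemma 3.1 we may divide (2.1) by $w_0$ and rescale $\Sigma$ by a positive number, so that
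$$w=1+\eta t,\qquad y_1=1+\bar z,\qquad y_2=(1+z')\eta t,\qquad|\eta|=1. \tag{4.7}$$
Put $p=\operatorname{Re}z$ and $\alpha=\operatorname{Re}(\eta z-\eta)$, and define $p',\alpha'$ from $z'$ in the same way. Then
$$h_1=p+\alpha t-t^2,\qquad h_2=p't^2+\alpha't-1,\qquad h_3=\operatorname{Im}[z+(\eta-\eta zz')t+z't^2],$$
and $p,p'>0$ by Lemma 3.1. Set $X=h_1/p$ and $Y=h_2/(p't^2)$. The identity $\operatorname{Im}\eta\,\operatorname{Im}(\eta zz')=pp'-\operatorname{Re}(\eta z)\operatorname{Re}(\eta z')$ yields
$$h_3\operatorname{Im}\eta-(h_1+h_2)\operatorname{Re}\eta=(t-\alpha)(1-\alpha't)-pp't=pp't\,(XY-X-Y). \tag{4.8}$$

*Upper bounds.* On $\Sigma_0$ we have $X,Y,F>0$. By (4.8) and the Cauchy–Schwarz inequality,
$$\frac4\varepsilon>pp'\,\Phi,\qquad \Phi=\frac{(X+Y-XY)^2}{XY}.$$
Put $\xi=bd/p$ and $\xi'=1/(acp')$, so that $pp'=k/(\xi\xi')$. Direct substitution gives
$$\frac{dX(b)+bX(-d)}{b+d}=1-\xi,\qquad\frac{aY(a)+cY(-c)}{a+c}=1-\xi'.$$
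Thus $0<\xi,\xi'<1$, and $X\le1-\xi$ at one of the points $b,-d$. At that point
$$\Phi=\frac{[X+(1-X)Y]^2}{XY}\ge4(1-X)\ge4\xi .$$
Hence $k\varepsilon<1$.

Now let $\delta<1$. We have $Y=(1-a'/t)(1+c'/t)$ with $0<a'<a$ and $0<c'<c$. So $|Y-1|\le\delta$ at the same point. Since $X+(1-X)Y\ge\min\{1,Y\}$, we get $\Phi\ge(1-\delta)/(1-\xi)$ there.

Similarly, $X=(1-t/b')(1+t/d')$ with $b'>b$ and $d'>d$, and so $\Phi\ge(1-\delta)/(1-\xi')$ at one of the points $a,-c$. Therefore
$$\frac4\varepsilon>\frac{(1-\delta)k}{\xi\xi'(1-\max\{\xi,\xi'\})}\ge\frac{27}4(1-\delta)k .$$
Letting $r\downarrow\rho_{\mathbb C}$ proves both upper bounds.

*Lower bound.* Put $m=\min\{a,c\}$ and $M=\max\{b,d\}$, so that $M/m=k\delta$. Rescale so that $abcd=mM$. Choose
$$\varepsilon=\frac{16}{27k(1+2\delta)},\qquad\eta=i,\qquad z=\tfrac32bd-i(b-d),\qquad z'=\frac{3/2-i(c-a)}{ac}.$$
After division by $y_1$, (4.7) and (2.1) define parameters $q,S$. For them $pp'=9k/4$, and
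$$X=\tfrac13+\tfrac23(1-t/b)(1+t/d),\qquad Y=\tfrac13+\tfrac23(1-a/t)(1+c/t).$$
At each point of $\Sigma_0$, one of $X,Y$ equals $\frac13$, and the other, say $\Theta$, lies in $[\frac13,1+\frac23\delta]$. So $h_1,h_2>0$, and
$$\Phi=\tfrac13(4\Theta+4+1/\Theta)\le3+\tfrac89\delta .$$
By (4.8), $h_3^2/(h_1h_2)=pp'\Phi\le k(\frac{27}4+2\delta)$.

At $t=a$ we have $1\le X/Y\le3+2a/d$, and at $t=b$ we have $1\le Y/X\le3+2c/b$. The corresponding bounds hold at $-c$ and $-d$. They give $m^2/5\le t^2Y/X\le5M^2$ on $\Sigma_0$. Hence $h_2/h_1=t^2Y/(mMX)$ lies between $1/\Lambda$ and $\Lambda$, where $\Lambda=5k\delta\ge5$. Consequently
$$\frac{(h_1+h_2)^2+h_3^2}{h_1h_2}\le2+\Lambda+\Lambda^{-1}+k(\tfrac{27}4+2\delta)<k(\tfrac{27}4+10\delta)<\frac4\varepsilon .$$
Thus $F>0$ on $\Sigma_0$, and Lemmas 2.1 and 3.1 give $\varrho^2<1-\varepsilon$. ∎

**Remark 4.2.** Theorems 4.2 and 4.3 together cover every real $\Sigma$ with at least two points, whereas [9, Theorem 4.2] requires $\Sigma\subset(0,1]$. For definite spectra the optimum MAOR method is an MSOR method; for indefinite spectra it never is. Theorem 4.5 shows that the square-root gain in (1.2) is lost in the indefinite case. We have proved that (4.1) has only one solution in the symmetric case, and do not claim this in general.

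**Remark 4.3.** Rescaling by a complex number carries the results on $\rho_{\mathbb C}$ to spectra on any line through the origin. For $\Sigma\subset\pm i[a,b]$, the coefficients $q,s_0,s_1$ of Theorem 4.4 become real. If the four end points belong to $\Sigma$, then $1-\rho_{\mathbb C}\sim\frac8{27}(a/b)^2$ as $a/b\to0$. The simultaneous optimistic gradient method is the subfamily $s_0=1$, $s_1=2q$ with real $q$, for which the optimum constant is $\frac16$ [12].
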